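\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\hot}{\mathbin{\hat\otimes}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The effective horizon of robust mean-field control]{The effective horizon of mean-field control under Wasserstein uncertainty in common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how large $1/(1-\beta)$ must be before the normalized value of a robust mean-field control problem stops depending, up to $\varepsilon$, on the discount factor $\beta$. For finite spaces and concave lifted rewards, and without any ergodicity assumption, the Wasserstein radius $m$ separates three regimes. At $m=0$ this horizon is polynomial in $1/\varepsilon$. Between $0$ and an explicit critical radius it is at most exponential in a power of $1/\varepsilon$, and a four-state model shows that such growth occurs. From the critical radius on, it can be infinite, and the limit value is uncomputable even when it exists. Below the critical radius, we also prove that one policy is nearly optimal for all large $\beta$, and that the normalized value is Lipschitz in the uncertainty set uniformly in $\beta$.
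\end{abstract}

\maketitle

\section{Introduction}

In mean-field control (MFC) with common noise, a planner steers the distribution of a large population whose members are all exposed to the same shocks \cite{CLT,MP}. Lauri\`ere, Neufeld and Park \cite{LNP1,LNP2} let an adversary, called nature, choose the conditional law of each shock in a Wasserstein ball
\begin{equation}\label{eq:ball}
B_m:=\{p\in\cP(E^0):W_q(p,\widehat p)\le m\}.
\end{equation}
In \cite{LNP2} all underlying spaces are finite, and the robust value $v^*_\beta$ is learned by a tabular $Q$-learning algorithm. Convergence is proved for discount factors $\beta<1/3$, while the experiments go up to $\beta=0.9$.

A planner who cares about long-run performance needs to know how large a discount factor is large enough. Put $w_\beta:=(1-\beta)v_\beta^*$ and define the \emph{effective horizon}
\[
H(\varepsilon):=\inf\big\{H\ge1:\ \|w_\beta-w_{\beta'}\|_\infty\le\varepsilon\ \text{ for all }\beta,\beta'\in[1-1/H,1)\big\}.
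\]
Our question is how $H$ depends on the radius $m$. A fixed table does not reveal this. Since $B_m$ is a polytope, each quantized problem of \cite{LNP2} is a finite stochastic game with perfect information. Its value is rational in $\beta$ near $1$, so its horizon is $O(1/\varepsilon)$ at every radius.

For the problem on the simplex, with a concave lifted reward, the answer is governed by
\begin{equation}\label{eq:mc}
m_c:=\min_{e\in E^0}\ \widehat p(e)^{1/q}\min_{e'\ne e}|e-e'|,
\end{equation}
the least cost at which nature can give some shock probability zero. We prove the following.
\begin{itemize}
\item If $m=0$, then $H(\varepsilon)\le K\varepsilon^{-4}$.
\item If $0<m<m_c$, then $H(\varepsilon)\le\exp(K\varepsilon^{-|S|})$, where $S$ is the individual state space. There is a four-state model with $H(\varepsilon)\ge\exp(c\,\varepsilon^{-1/2})$ for small $\varepsilon$.
\item If $m>0$ and $m\ge m_c$, then $w_\beta$ can oscillate over almost the whole range of the reward, so that $H(\varepsilon)=\infty$.
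\end{itemize}
Thus an arbitrarily small radius can turn a polynomial horizon into an exponential one. The reason is that nature can postpone a loss by lowering the probability of a shock a little each time that shock recurs. It runs out of room only after a long run of shocks, and the agents must wait exponentially long to see one.

The upper bounds rest on two constructions. First, we find a finite automaton, reading the common noise, relative to which the individual states split into classes. The total expected flow out of classes is bounded, and for a population inside the classes the value depends only on their masses, up to $O(1-\beta)$. Second, we fold a finite piece of nature's optimal strategy at one discount factor into a finite-memory strategy, which we then use at other discount factors.

\subsection{Related literature}
The results of \cite{LNP1,LNP2} concern a fixed discount factor. Non-robust average-reward MFC is studied in \cite{Bau}. For one decision maker, limit values exist under nonexpansiveness conditions \cite{Ren11,RV}, so at $m=0$ our contribution is the rate. The long-run theories of robust Markov decision processes in \cite{GPV,WA,WS} concern finite state spaces. For finite stochastic games, discounted values converge at a power rate \cite{BK}, and stability estimates that are uniform in the discount factor are known, with constants growing with the number of states \cite{Sol}. These results do not apply on the simplex, where we show that power rates fail.

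When the reward is linear, our problem is a stochastic game in which one player observes the state and the other does not. Ziliotto \cite{Zil} showed that such games need not have a limit value, and approximating long-run values is undecidable already for one blind player \cite{MHC}. Positive results for games with hidden states assume, for instance, that the informed player controls the transitions \cite{Ren12}, that the transitions commute \cite{Ven}, or that the initial state is forgotten. The last condition underlies the existence and approximation theorems of Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ1,CLSZ2}, which are the closest to ours. In our setting both players affect the transitions, moves can be irreversible, the limit can depend on the initial law, and the reward can be nonlinear.

We borrow several tools. End components are from \cite{dA}. Comparison at a maximum point comes from viscosity solutions; see \cite{CLS} for its use in repeated games and \cite{Son} for the shift into the interior. Our long-run policy uses the counter of \cite{BF,MN}. The slow example is based on the threshold $1/4$ for constant chain sequences \cite{Wall}. The oscillating example adapts the mechanism of \cite{Vig,Zil} to an adversary who controls only the probability of one shock.

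\subsection{Outline of the article}
Section~\ref{sec:main} gives the setting and the main theorems. Section~\ref{sec:ex} contains the examples that prove the negative statements. Section~\ref{sec:classes} constructs the classes, and Section~\ref{sec:proofs} proves the positive statements.

\section{Long horizons in robust mean-field control}\label{sec:main}

\subsection{Normalized value function}
Let $S$, $A$ and $E^0$ be the finite state, action and common-noise spaces, where $E^0$ lies in a Euclidean space and $|E^0|\ge2$. Let $\Pi$ be the set of Markov kernels from $S$ to $A$, and write $(\mu\hot\pi)(s,a):=\mu(s)\pi(a|s)$. We denote the $\ell^1$-norm by $\|\cdot\|$ and the Euclidean norm by $|\cdot|$. A \emph{model} consists of $S$, $A$, a lifted transition $\overline{\operatorname F}$ and a lifted reward $\overline r$ satisfying the following.

\begin{assumption}\label{as}
\begin{itemize}
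\item[(i)] There are Markov kernels $P_e$, $e\in E^0$, from $S\times A$ to $S$ such that $\overline{\operatorname F}(\Lambda,e)=\Lambda P_e$.
\item[(ii)] The function $\overline r:\cP(S\times A)\to[0,1]$ is Lipschitz and concave.
\end{itemize}
\end{assumption}

\begin{remark}
Part (i) follows from the standing hypotheses of \cite{LNP2}. The idiosyncratic noise there takes finitely many values. Hence \cite[Assumption 2.2\,(i)]{LNP2} makes the individual transition continuous in $\Lambda$ for every such value of positive probability, and a continuous map from a simplex to a finite set is constant (compare \cite{MP2}). Apart from normalization, our only additional hypothesis is concavity. It holds for models \emph{without interaction}, meaning that $\overline r$ is linear. It also holds for the systemic-risk model of \cite[Section 3.2]{LNP2}, where $m_c=0.1$. The epidemic models of \cite{LNP2} do not satisfy (i).
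\end{remark}

We allow any nonempty compact convex $B\subseteq\cP(E^0)$ in place of $B_m$. Put $\lambda:=1-\beta$. Extend $\overline r$ to all nonnegative measures by positive homogeneity, and let $L\ge1$ be a Lipschitz constant of the extension for $\|\cdot\|$. The normalized Bellman--Isaacs equation of \cite{LNP2} is
\begin{equation}\label{eq:BI}
w_\beta(\mu)=\max_{\Lambda=\mu\hot\pi,\ \pi\in\Pi}\Big\{\lambda\overline r(\Lambda)+\beta\min_{p\in B}\sum_ep(e)\,w_\beta(\Lambda P_e)\Big\}.
\end{equation}
Let $\mathcal C$ denote the concave, positively homogeneous, $L$-Lipschitz functions $g$ on a nonnegative orthant with $0\le g\le\|\cdot\|$. Such functions are superadditive and nondecreasing. The operator in \eqref{eq:BI} is a contraction and preserves $\mathcal C$. Indeed, the constraint is linear in $(\mu,\Lambda)$, and $\mu\mapsto(\mu\hot\pi)P_e$ is nonexpansive. Thus $w_\beta\in\mathcal C$ is well defined for every $\beta<1$.

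We call elements of $E^0$ letters, and finite noise histories words. A \emph{plan} from $\mu$ assigns a kernel $\pi_h\in\Pi$ to every word $h$. It generates
\[
\mu_\emptyset=\mu,\qquad \Lambda_h=\mu_h\hot\pi_h,\qquad \mu_{he}=\Lambda_hP_e.
\]
Sums and positive multiples of such families $(\Lambda_h)$ again come from plans. We may therefore split the population and give each part its own plan. Let $\cQ$ be the set of laws $\PP$ of the noise under which the next letter, given any history $h$, has a law $p_h\in B$. A subscript $t$ denotes evaluation at the random history of length $t$, and $r_t:=\overline r(\Lambda_t)$.

Finally, let $\Phi_\beta:=\{\phi\in[0,L]^S:\ip\phi\cdot\ge w_\beta\}$. Then $w_\beta(\mu)=\min_{\phi\in\Phi_\beta}\ip\phi\mu$, by taking supergradients at interior points and using compactness at the boundary.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] A \emph{greedy} plan, which always uses a maximizer in \eqref{eq:BI}, satisfies
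\[
w_\beta(\mu)\le\E^\PP\Big[\lambda\sum_{j<t}\beta^jr_j+\beta^tw_\beta(\mu_t)\Big]\qquad\text{for all }\PP\in\cQ,\ t\ge0.
\]
\item[(ii)] For every plan, some $\PP\in\cQ$ makes $w_\beta(\mu_t)-\lambda t\|\mu\|$ a supermartingale.
\item[(iii)] For every $\phi_\emptyset\in\Phi_\beta$ there are $p_h\in B$ and $\phi_h\in\Phi_\beta$ such that, for all $h$ and all $\Lambda=\mu\hot\pi$,
\begin{equation}\label{eq:price}
\ip{\phi_h}\mu\ge\lambda\overline r(\Lambda)+\beta\sum_ep_h(e)\ip{\phi_{he}}{\Lambda P_e}.
\end{equation}
\end{itemize}
Consequently, $w_\beta(\mu)$ is both the max-min and the min-max, over plans and $\PP\in\cQ$, of $\E^\PP\sum_t\lambda\beta^tr_t$.
\end{lemma}

\begin{proof}
For (i), iterate \eqref{eq:BI}. For (ii), let $p_h$ attain the minimum in \eqref{eq:BI} at $\Lambda_h$. For (iii), suppose that $\phi_h$ is given. The set of tuples $(g_e)_e=(p(e)\phi_e)_e$ with $p\in B$ and $\phi_e\in\Phi_\beta$ is compact and convex. The function $\lambda\overline r(\Lambda)+\beta\sum_e\ip{g_e}{\Lambda P_e}-\ip{\phi_h}\mu$ is affine in $(g_e)$ and concave in $\Lambda\in\cP(S\times A)$. Its max-min is nonpositive by \eqref{eq:BI}, so the minimax theorem gives \eqref{eq:price}. The last assertion follows from (i) and (iii).
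\end{proof}

\subsection{Main theorems}
Call $B$ \emph{$\delta$-regular}, where $\delta>0$, if $p(e)\ge\delta$ for all $p\in B$ and all $e$, after deleting the letters that no law in $B$ charges. The cheapest way to empty an atom of $\widehat p$ is to move it to a nearest neighbor. Hence $B_m$ is regular exactly when $m=0$ or $m<m_c$. For regular $B$, the letter $K$ denotes constants that may change from line to line and can be computed from $(P_e)$, $L$ and $\delta$.

\begin{theorem}\label{thm:rate}
Suppose that $m=0$ or $m<m_c$. In every model, $w_\beta$ converges uniformly on $\cP(S)$ to a function $w_1$ as $\beta\uparrow1$. Moreover, for $\beta\ge1/2$,
\[
-K\big(\log(1/\lambda)\big)^{-1/|S|}\le w_\beta-w_1\le K\sqrt\lambda .
\]
If $m=0$, the left-hand side can be replaced by $-K\lambda^{1/4}$.
\end{theorem}

Neither the logarithm nor the restriction on the radius can be removed.

\begin{theorem}\label{thm:sharp}
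Fix $E^0$, $\widehat p$, $q$ and $m>0$.
\begin{itemize}
\item[(i)] If $m<m_c$, there are a four-state model without interaction, a law $\mu$ and $c>0$ such that $w_1(\mu)-w_\beta(\mu)\ge c\,(\log(1/\lambda))^{-2}$ for all $\beta$ close to $1$.
\item[(ii)] If $m\ge m_c$, then for every $\eta>0$ there are a model without interaction and a law $\mu$ such that $\liminf_{\beta\uparrow1}w_\beta(\mu)\le\eta$ and $\limsup_{\beta\uparrow1}w_\beta(\mu)\ge1-\eta$.
\end{itemize}
\end{theorem}

\begin{cor}\label{cor:comp}
Fix rational data $E^0$, $\widehat p$, $q$, $m$. Consider the task of approximating $\lim_{\beta\uparrow1}w_\beta(\mu)$ to a prescribed accuracy, given a rational model without interaction and a rational $\mu$ for which the limit exists. An algorithm for this task exists if and only if $m=0$ or $m<m_c$.
\end{cor}

The next theorem identifies $w_1$ as the robust average-reward value.

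\begin{theorem}\label{thm:uniform}
Suppose that $m=0$ or $m<m_c$. For every $\mu\in\cP(S)$ and $\varepsilon>0$ there are a plan from $\mu$ and a constant $K_\varepsilon$ such that
\[
\E^\PP\sum_{t<n}r_t\ge n\big(w_1(\mu)-\varepsilon\big)-K_\varepsilon\qquad\text{for all }n\ge1,\ \PP\in\cQ.
\]
This plan is $2\varepsilon$-optimal for the normalized discounted problem for all $\beta$ close to $1$. No plan satisfies such a bound with a slope larger than $w_1(\mu)$.
\end{theorem}

Although the horizon can be very long, errors in the uncertainty set do not accumulate over it. Write $w_\beta^B$ to show the dependence on $B$, and $d_H$ for the Hausdorff distance induced by $\|\cdot\|$.

\begin{theorem}\label{thm:stable}
Let $B$ and $B'$ be $\delta$-regular and charge the same letters. Then, for all $\beta\in[0,1)$ and $\mu\in\cP(S)$,
\[
|w^B_\beta(\mu)-w_\beta^{B'}(\mu)|\le K\,d_H(B,B').
\]
Every greedy plan for $B$ is $2K d_H(B,B')$-optimal for the normalized problem with $B'$.
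\end{theorem}

\begin{remark}
Since $d_H(B_m,\{\widehat p\})=O(m^q)$, the normalized price of robustness is $O(m^q)$ as $m\downarrow0$, uniformly in $\beta$, whenever $\widehat p$ has full support. The usual contraction estimate gives only $O(m^q/(1-\beta))$.

We do not know the best power of the logarithm in Theorem~\ref{thm:rate}, nor whether the positive results hold for nonconcave rewards. We have not tried to make $K$ small.
\end{remark}

\section{Examples}\label{sec:ex}

In each example we fix a letter $e^*$, called a \emph{shock}, and transitions depend only on whether it occurs. Rewards depend only on the individual state, so the payoff of a plan is the expected payoff of one agent. The states $0^*$ and $1^*$ are absorbing, with rewards $0$ and $1$.

\subsection{Slow convergence}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,(i)]
Take any $e^*$ and put $b:=\widehat p(e^*)$. The values $p(e^*)$, $p\in B_m$, form an interval $[b_-,b_+]$ with $0<b_-<b<b_+<1$. Add two states $o,o'$ with reward $0$, and let $\mu:=\delta_o$.

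At $o$, an agent can wait there or stop. If she stops and no shock occurs, she moves to $0^*$ with probability $1/3$ and otherwise to $1^*$. If she stops and a shock occurs, she moves to $o'$. From $o'$ she moves to $0^*$ with probability $2b/3$ on a shock and $(1+2b)/3$ on any other letter, and otherwise to $1^*$. Writing $b_h:=p_h(e^*)$, stopping at history $h$ leads to $1^*$ with probability
\begin{equation}\label{eq:win}
\tfrac13\big(2-b_h(2b-b_{he^*})\big).
\end{equation}
Put $v:=(2-b^2)/3$.

Fix $\kappa>0$ and $\PP\in\cQ$. Call $h$ good if $b_{he^*}\ge b_h-\kappa$. At a good history, \eqref{eq:win} is at least $v-\kappa$. For any $h$, one of the words $h(e^*)^j$ with $0\le j\le1/\kappa$ is good. As $b_->0$, the expected time of the first good history is bounded by a constant $K_\kappa$ independent of $\PP$. Stopping then earns at least $v-\kappa-\lambda(K_\kappa+2)$. By the min-max formula in Lemma~\ref{lem:basic}, $w_1(\mu)\ge v$.

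Now let $n$ be large and put $t_j:=b(n-j)^+/(2n^2)$. Let nature choose $b_h=b+t_j$ when $h$ ends with exactly $j$ consecutive shocks. For $j<n$,
\[
(b+t_j)(b-t_{j+1})=b^2+\frac{b^2}{2n^2}-t_jt_{j+1}\ge b^2+\frac{b^2}{4n^2}.
\]
Thus \eqref{eq:win} is at most $v-c_n$ if $j<n$, where $c_n:=b^2/(12n^2)$, and it equals $v$ if $j\ge n$. At each time, the latter event has probability at most $b_+^n$. Therefore
\[
w_\beta(\mu)\le v-c_n+c_n\sum_t\beta^tb_+^n=v-c_n+c_nb_+^n/\lambda .
\]
The choice $n:=\lceil\log(2/\lambda)/\log(1/b_+)\rceil$ gives $w_\beta(\mu)\le v-c_n/2$.
\end{proof}

\subsection{Oscillation}
For the rest of this section, let $m>0$ and $m\ge m_c$. Since $B_m$ is not regular, we can choose $e^*$ with $\{p(e^*):p\in B_m\}=[0,b]$ for some $b>0$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,(ii)]
Group time into periods of two steps, in which a \emph{first shock} and a \emph{second shock} may occur. We specify transitions from period to period. To implement them, let the mid-period state record the period's initial state and whether a first shock occurred. The reward of the initial state is paid at both steps, and only the second action counts. Accordingly, in this proof $\lambda:=1-\beta^2$.

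Besides $0^*$ and $1^*$, there are a state $o$ with reward $0$ and a set $X=\{\dagger,c_0,c_1,c_2,d_1,d_2\}$ of states with reward $1$. Let $\mu:=\delta_o$. At $o$, an agent can wait or try. If she waits, she moves to $\dagger$ on a second shock and otherwise stays. If she tries, she moves to $0^*$ on a second shock and otherwise to $\dagger$.

In $X$, actions have no effect. Fix a small $\alpha>0$ and put $\varrho:=\alpha^4$. In a period without a first shock:
\begin{itemize}
\item each of $c_0\to c_1$, $c_1\to c_1$, $c_1\to c_2$, $c_2\to c_2$ has probability $\varrho$;
\item $c_0\to d_1$ has probability $\alpha^2\varrho^2$;
\item each of $d_1\to d_1$, $d_1\to d_2$, $d_2\to d_2$ has probability $\varrho^2$.
\end{itemize}
All remaining probability goes to $\dagger$. A first shock sends $c_1,c_2$ to $o$, sends $d_1,d_2$ to $1^*$, and sends $c_0,\dagger$ to $c_0$. Suppose that an agent at $c_0$ sees $n$ periods without a first shock and then a period with one. She then arrives at $o$ and at $1^*$ with respective probabilities
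\[
g_n:=n\varrho^n\qquad\text{and}\qquad l_n:=\alpha^2n\varrho^{2n},
\]
and otherwise returns to $c_0$.

\smallskip\noindent\emph{Step 1: $\sqrt\lambda=\alpha\varrho^j$ with $j$ large.}
Let nature produce second shocks independently with probability $\sqrt\lambda$. Let it produce a first shock with probability $b$ if the preceding $j$ periods had none, and with probability $0$ otherwise. The numbers $N\ge j$ of periods between first shocks are i.i.d., with $\PP(N=j)=b$ and $\E[N+1]=j+1/b\le2j$. By Wald's identity, a visit to $X$ lasts on average at most
\[
2j\big(1+1/(bg_j)\big)\le4/(b\varrho^j)
\]
periods. It ends at $1^*$ with probability at most $\sup_{n\ge j}l_n/g_n=\alpha\sqrt\lambda$. The normalized reward from one visit, including absorption at $1^*$, is thus at most $d:=5\alpha\sqrt\lambda/b$. Let $\bar v$ be the supremum, over past histories and plans, of the payoff from $o$. Considering the two actions gives
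\[
\bar v\le\max\big\{(1-\lambda)(\bar v+\sqrt\lambda\,d),\ (1-\sqrt\lambda)(\bar v+d)\big\}.
\]
Hence $w_\beta(\mu)\le\bar v\le d/\sqrt\lambda=5\alpha/b$.

\smallskip\noindent\emph{Step 2: $\sqrt\lambda=\varrho^j/\alpha$ with $j$ large.}
Let the agent try with probability $\sqrt\lambda$ in each period. During a visit to $X$, call her \emph{new} until she reaches $c_0$. Afterwards, let her \emph{age} be the number of periods since she was last at $c_0$. We condition only on the noise and on this coarser description of her states. Since nature does not observe the agent, a first shock at age $n$ still has exit probabilities $g_n$ and $l_n$. With $v:=1-2\alpha$, define
\[
\varphi(0^*)=0,\quad\varphi(1^*)=1,\quad\varphi(o)=v-2\sqrt\lambda,\quad\varphi(\text{new})=v,\quad\varphi(\text{age }n)=v-2\alpha n\lambda.
\]
We claim that, whichever shocks occur, $\varphi\le\lambda r+(1-\lambda)\E\varphi^+$, where $r$ is the current reward and $\varphi^+$ is the next value of $\varphi$.

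At $o$, the quantity $\E\varphi^+$ equals $(1-\sqrt\lambda)v$ on a second shock and $\varphi(o)+2\lambda$ otherwise, and both satisfy the claim. At age $n$ without a first shock, $\varphi$ falls by $2\alpha\lambda\le\lambda(1-\varphi^+)$. At age $n$ with a first shock, $\E\varphi^+=v-2\sqrt\lambda\,g_n+2\alpha l_n$. This is at least $\varphi$ provided that
\[
1\le\alpha/y+\alpha^3y,\qquad\text{where }y:=\varrho^n/\sqrt\lambda=\alpha^{4(n-j)+1}.
\]
That condition holds because $y\le\alpha$ or $y\ge\alpha^{-3}$. The other cases are immediate. Iterating the claim and using $\varphi\le1$ gives $w_\beta(\mu)\ge1-2\alpha-2\sqrt\lambda$. It remains to take $\alpha\le b\eta/5$.
\end{proof}

\subsection{Uncomputability}\label{sec:uncomp}
We prove the ``only if'' part of Corollary~\ref{cor:comp}. A probabilistic automaton consists of rational stochastic matrices $M_1,\dots,M_d$, an initial state and a set of accepting states. Let $\operatorname{val}$ be the supremum of its acceptance probability over finite input words. No algorithm distinguishes $\operatorname{val}\le1/3$ from $\operatorname{val}\ge2/3$ \cite{MHC}.

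Let the individual state consist of an automaton state and a clock modulo $d+1$, with reward $1$ and a single action. Add $0^*$ and $1^*$. The clock advances at every step. A shock at clock value $i\ge1$ applies $M_i$. A shock at clock value $0$ sends accepting states to $0^*$ and the others to $1^*$. Other letters leave the automaton state unchanged. The probability of ever reaching $0^*$ is at most $\operatorname{val}$, so $w_\beta\ge1-\operatorname{val}$ at the initial state. Conversely, nature can spell any word and then force absorption in finite expected time, by allowing shocks only at the required clock values. Hence $w_\beta\to1-\operatorname{val}$, which proves the claim.

\section{From population laws to class masses}\label{sec:classes}

From now on $B$ is $\delta$-regular, and uncharged letters are deleted. An \emph{automaton} is a finite set $\cU$ with a map $(u,e)\mapsto ue$ from $\cU\times E^0$ to $\cU$, such that any state leads to any other by some word.

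\subsection{Construction of the classes}
\begin{lemma}\label{lem:classes}
One can construct an automaton $\cU$, an integer $1\le k\le|S|$, disjoint nonempty sets $C_1(u),\dots,C_k(u)\subseteq S$, and sets $A(u,s)\subseteq A$ of \emph{staying actions}, nonempty exactly when $s\in C(u):=\bigcup_iC_i(u)$, with the following properties.
\begin{itemize}
\item[(i)] $C_i(ue)=\{s':P_e(s'|s,a)>0\text{ for some }s\in C_i(u),\ a\in A(u,s)\}$.
\item[(ii)] For all $u,u'$ there is a word $h(u,u')$, leading from $u$ to $u'$, along which uniformly chosen staying actions take any $s\in C_i(u)$ to any $s'\in C_i(u')$ with positive probability, for every $i$.
\item[(iii)] There is $\psi:\cU\times S\to[0,K]$, equal to a constant $\bar\psi_i$ on $\{(u,s):s\in C_i(u)\}$, such that for all $u,s,a$ and all $p$ with $\min_ep(e)\ge\delta$,
\[
\psi(u,s)\ge\mathbf 1_{\{a\notin A(u,s)\}}+\sum_{e,s'}p(e)P_e(s'|s,a)\,\psi(ue,s').
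\]
\end{itemize}
\end{lemma}

\begin{proof}
For any automaton, the successors of a triple $(u,s,a)$ are the pairs $(ue,s')$ with $P_e(s'|s,a)>0$. An \emph{end component} is a nonempty set of triples whose vertices $(u,s)$ include all their successors and form a strongly connected graph. The union of two end components sharing a vertex is an end component, so the maximal ones have disjoint vertex sets. Each has a vertex over every $u$. Their number therefore lies between $1$ and $|S|$.

\smallskip\noindent\emph{Step 1: refining an automaton.}
Let $\cU^0$ have maximal end components $D^0_1,\dots,D^0_k$. Consider tuples $v=(u,J_1,\dots,J_k)$, where $J_i$ is a nonempty set of states $s$ for which $(u,s)$ is a vertex of $D_i^0$. A letter $e$ acts by replacing $u$ with $ue$, and $J_i$ with its set of successors under $e$ and the actions of $D_i^0$. Call a tuple recurrent if it belongs to a closed, strongly connected set of tuples. Choose a recurrent tuple $\hat v=(\hat u,\hat J_1,\dots,\hat J_k)$ minimizing $\sum_i|\hat J_i|$, and let $\cU$ be the set of tuples reachable from it. Put $C_i(v):=J_i$ and $A(v,s):=\{a:(u,s,a)\in D_i^0\}$ for $s\in J_i$. Then (i) holds.

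Given $s_i\in\hat J_i$, choose a word $h$ taking $v':=(\hat u,\{s_1\},\dots,\{s_k\})$ to a recurrent tuple. Prolong $h$ so that it is a loop, meaning $\hat vh=\hat v$. Then $v'h$ is recurrent and its sets are contained in the $\hat J_i$. By minimality, $v'h=\hat v$. Thus every $s\in\hat J_i$ is spread over all of $\hat J_i$ by some loop. Every loop maps $\hat J_i$ onto itself, so appending a loop preserves this property. Treating the states one at a time yields a single loop that spreads them all. Preceding it by a word from $v$ to $\hat v$, and following it by a word from $\hat v$ to the desired endpoint, proves (ii) in view of (i).

The staying triples of class $i$ therefore form an end component $D_i$ for $\cU$. Any end component containing $D_i$ projects into $D_i^0$, so it uses only staying actions at vertices of $D_i$. By strong connectivity it equals $D_i$. Hence $D_1,\dots,D_k$ are maximal. If $\cU$ has a further maximal end component, repeat the construction with $\cU$ in place of $\cU^0$. Starting from the one-state automaton, this stops after at most $|S|$ rounds. At that point every end component consists of staying triples.

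\smallskip\noindent\emph{Step 2: construction of $\psi$.}
Regard the vertex set of each $D_i$ as one node, and each remaining vertex as a node. We claim that every nonempty set $Y$ of nodes contains a node at which every non-staying triple has a successor outside $Y$. Otherwise, choose at each node of $Y$ a non-staying triple with all successors in $Y$, and add the staying triples in $Y$. A closed strongly connected component of the resulting graph contains a whole node. It thus gives an end component with a non-staying triple, a contradiction.

Removing such nodes successively, we number the nodes $1,\dots,n$ so that every non-staying triple has a successor in a node with a smaller number. Let $\eta$ be $\delta/2$ times the smallest positive entry of the kernels $P_e$, and put $\psi:=\eta^{-2n}(1-\eta^{2j})$ on node $j$. Staying actions preserve $\psi$. A non-staying action at node $j$ lowers its expectation by at least $\eta^{-2n}(\eta^{2j-1}-\eta^{2j})\ge1$.
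\end{proof}

Run $\cU$ along the noise from an initial state $u$, so that $u_h=uh$. For a pair $(u,\mu)$, define its \emph{class masses} $x:=(\mu(C_i(u)))_{i\le k}$ and its remaining mass $z:=\mu(S\setminus C(u))$. Call the pair \emph{settled} if $z=0$. Along a plan, put
\[
f_t:=\Lambda_t\{(s,a):a\notin A(u_t,s)\},\qquad F_t:=\sum_{j<t}f_j .
\]
A \emph{staying plan} has $f\equiv0$. For $\|\mu\|\le1$ and all $\PP\in\cQ$, Lemma~\ref{lem:classes} gives
\begin{equation}\label{eq:flux}
z_t,z_{t+1}\le f_t,\qquad\|x_{t+1}-x_t\|\le2f_t,\qquad\E^\PP[\bar\psi\cdot x_t+F_t]\le\ip{\psi(u,\cdot)}\mu\le K.
\end{equation}

A plan from a settled pair has a \emph{staying version}, obtained by moving the weight of non-staying actions in each kernel to a staying action. Both plans contain the agents who have used only staying actions so far. The other agents have mass at most $F_{t+1}$ at time $t$. Since $\overline r$ is nondecreasing and Lipschitz, the rewards $\hat r_t$ of the staying version satisfy
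\begin{equation}\label{eq:stay}
\hat r_t\ge r_t-LF_{t+1}.
\end{equation}

\subsection{Reduced value function}
For $x\in\mathbb R^k_+$, define
\[
V_\beta(x):=\min\Big\{w_\beta\Big(\sum_ix_i\nu_i\Big):u\in\cU,\ \nu_i\in\cP(C_i(u))\Big\}.
\]
As a minimum of functions in $\mathcal C$, it belongs to $\mathcal C$.

\begin{lemma}\label{lem:reduce}
For every $(u,\mu)$, with class masses $x$ and remaining mass $z$,
\[
V_\beta(x)\le w_\beta(\mu)\le V_\beta(x)+K\lambda\|\mu\|+Lz.
\]
\end{lemma}

\begin{proof}
The first inequality follows from monotonicity. For the second, the Lipschitz property lets us assume $z=0$. Let the settled pair $(u',\nu)$ attain $V_\beta(x)$, and use uniformly chosen staying actions from it. Let $\tau$ be the first time at which the letters read since some time $j$ form the word $h(u_j,u)$. If $\ell$ bounds the lengths of these words, then $\E^\PP\tau\le\ell\delta^{-\ell}$ for all $\PP\in\cQ$.

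Let $c>0$ be the smallest probability in Lemma~\ref{lem:classes}\,(ii). Then $u_\tau=u$, and $\nu_\tau(s)\ge cx_i\ge c\mu(s)$ on $C_i(u)$. Thus $\nu_\tau-c\mu$ is settled, with class masses $(1-c)x$. Superadditivity gives $w_\beta(\nu_\tau)\ge cw_\beta(\mu)+(1-c)V_\beta(x)$. By Lemma~\ref{lem:basic}\,(ii) and optional stopping,
\[
V_\beta(x)=w_\beta(\nu)\ge cw_\beta(\mu)+(1-c)V_\beta(x)-\lambda\|\mu\|\ell\delta^{-\ell}.\qedhere
\]
\end{proof}

\section{Proofs for stability and convergence}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:stable}}
Consider a greedy plan for $B$. By Lemma~\ref{lem:reduce} and \eqref{eq:flux},
\[
|w^B_\beta(\Lambda_tP_e)-V^B_\beta(x_t)|\le K\lambda+3Lf_t\qquad\text{for every }e.
\]
Given $p'\in B'$, choose $p\in B$ with $\|p-p'\|\le d:=d_H(B,B')$. Since $p-p'$ has total mass zero, \eqref{eq:BI} yields
\[
w^B_\beta(\mu_t)\le\lambda r_t+\beta\sum_ep'(e)w_\beta^B(\Lambda_tP_e)+d\,(K\lambda+3Lf_t).
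\]
Iterate this under any law admissible for $B'$, for which \eqref{eq:flux} also holds. The expected discounted errors sum to at most $Kd$. The plan therefore guarantees $w_\beta^B(\mu)-Kd$ against $B'$. Exchanging $B$ and $B'$ gives both assertions.\qed

\subsection{Proof of Theorem \ref{thm:rate}}
The case $|S|=1$ is trivial, so assume $|S|\ge2$. The main step compares two discount factors, with no assumption on their order.

\begin{proposition}\label{pro:compare}
There is a constant $K_0$ such that, for $0<\kappa\le1/K_0$, we have $w_{\beta'}\le w_\beta+K_0\kappa$ on $\cP(S)$ whenever
\[
\lambda':=1-\beta'\le\kappa^2/K_0\qquad\text{and}\qquad\lambda\le\exp(-K_0\kappa^{-|S|}).
\]
If $B$ is a singleton, the second condition can be replaced by $\lambda\le\kappa^4/K_0$.
\end{proposition}

\begin{proof}
Write $w,V$ for $w_\beta,V_\beta$ and $w',V'$ for $w_{\beta'},V_{\beta'}$. The constants $K$ below do not depend on $K_0$, which is chosen last. In both cases we may assume $\lambda\le\kappa^4$.

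\smallskip\noindent\emph{Step 1: a maximum point.}
Let $M:=4L\sqrt k/\kappa$, and let $(x,y)$ maximize
\[
\Theta(x,y):=V'(x)-2\kappa\bar\psi\cdot x-V(y)-\tfrac M2|y-x-\kappa\mathbf 1|^2
\]
over $x,y\in\mathbb R_+^k$ with $\|x\|\le1$. Comparison with $(x,x+\kappa\mathbf1)$ gives $|y-x-\kappa\mathbf 1|\le\kappa/2$. Hence $y_i\ge x_i+\kappa/2$ and $\|y\|\le2$. Put $\xi:=-M(y-x-\kappa\mathbf1)$. Varying $y$ and $x$ separately gives, for all feasible increments $\Delta$,
\begin{align}
V(y+\Delta)&\ge V(y)+\xi\cdot\Delta-\tfrac M2|\Delta|^2,\label{eq:below}\\
V'(x+\Delta)&\le V'(x)+(\xi+2\kappa\bar\psi)\cdot\Delta.\label{eq:above}
\end{align}
In \eqref{eq:above}, the quadratic term has been removed using the concavity of $V'$. Since $y$ is interior and $V\in\mathcal C$, \eqref{eq:below} implies $\xi\in[0,L]^k$.

Fix $u\in\cU$. Let $\mu\le\nu$ be the settled measures that are uniform on each $C_i(u)$ and have class masses $x$ and $y$, respectively. Put $T:=\lceil\kappa^{-2}\rceil$.

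\smallskip\noindent\emph{Step 2: a strategy for nature.}
We construct a law $\PP\in\cQ$, with kernels $\tilde p_h$, and vectors $\chi_h\in[0,L]^S$ equal to $\xi_i$ on $C_i(u_h)$, such that
\begin{equation}\label{eq:chi}
\chi_h(s)+\kappa\ge\sum_{e,s'}\tilde p_h(e)P_e(s'|s,a)\chi_{he}(s')\qquad\text{for all }h,s,a,
\end{equation}
and such that the rewards $\hat r_j$ of every staying plan from $\mu$ satisfy
\begin{equation}\label{eq:reward}
\E^\PP\sum_{j<t}\big(\hat r_j-V(y)\big)\le K\qquad\text{for }t\le T.
\end{equation}

Apply Lemma~\ref{lem:basic}\,(iii) with $\ip{\phi_\emptyset}\nu=w(\nu)\le V(y)+K\lambda$. Along any staying plan from $\nu$, we have $\gamma_h:=\ip{\phi_h}{\nu_h}-V(y)\ge0$. Under the law with kernels $p_h$, iterating \eqref{eq:price} gives
\begin{equation}\label{eq:gap}
\E\Big[\lambda\sum_{j<t}\beta^j\big(r_j-V(y)\big)+\beta^t\gamma_t\Big]\le K\lambda .
\end{equation}
A staying plan from $\mu$ can be completed to one from $\nu$ without lowering its rewards. Since $\lambda T^2\le K$, it follows that \eqref{eq:reward} holds whenever $\tilde p_h=p_h$ for all words of length less than $T$.

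Partition $[0,L]^S$ into $\lceil2L/\kappa\rceil^{|S|}$ cubes of side at most $\kappa/2$. Put
\[
N:=|\cU|\lceil2L/\kappa\rceil^{|S|},\qquad n:=T+N+1\le K\kappa^{-|S|}.
\]
Apply \eqref{eq:gap} to the plan from $\nu$ that chooses staying actions uniformly. A word $h$ of length at most $n$ has probability at least $\delta^n$, so $\gamma_h\le\lambda K^n$. By Lemma~\ref{lem:classes}\,(i), also $\nu_h(s)\ge\kappa K^{-n}\ge\sqrt\lambda$ for $s\in C_i(u_h)$. We may therefore evaluate $\phi_h\in\Phi_\beta$ at $\nu_h\pm\sqrt\lambda\,\delta_s$. Lemma~\ref{lem:reduce} and \eqref{eq:below} give
\[
\gamma_h\pm\sqrt\lambda\,\phi_h(s)\ge\pm\sqrt\lambda\,\xi_i-M\lambda/2 .
\]
Thus $|\phi_h(s)-\xi_i|\le\sqrt\lambda\,(K^n+M)\le\kappa/8$ if $K_0$ is large. Let $\tilde\phi_h$ be $\phi_h$ with its entries on each $C_i(u_h)$ replaced by $\xi_i$. By \eqref{eq:price} at Dirac masses, $(\tilde\phi_h,p_h)$ satisfies \eqref{eq:chi} for words of length less than $n$, with $\kappa/4+\lambda L\le\kappa/2$ in place of $\kappa$.

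We now fold this finite tree. Define the type of $h$ to be the pair formed by $u_h$ and the cube containing $\tilde\phi_h$. There are at most $N$ types. Hence, for some $j\in[T,T+N]$, every word of length $j+1$ has the type of a shorter word. Define a map $\iota$ from all words to words of length at most $j$ as follows. Put $\iota(\emptyset):=\emptyset$. Let $\iota(he):=\iota(h)e$ if this word has length at most $j$, and otherwise let $\iota(he)$ be a shorter word of the same type. Then $u_{\iota(h)}=u_h$, and
\[
\chi_h:=\tilde\phi_{\iota(h)},\qquad\tilde p_h:=p_{\iota(h)}
\]
satisfy \eqref{eq:chi}, because each replacement changes the entries by at most $\kappa/2$. The first $T$ steps are unchanged, so \eqref{eq:reward} holds too.

If $B=\{p\}$, then \eqref{eq:reward} is already proved, and we obtain $\chi$ without folding. For $s\notin C(u')$, let $\chi(u',s)$ be the largest expectation of $\xi_I$ that one agent can achieve from $(u',s)$, where $I$ is the first class she enters. Put $\chi(u',s):=\xi_i$ on $C_i(u')$, and $\chi_h:=\chi(u_h,\cdot)$. Dynamic programming gives \eqref{eq:chi} outside the classes. For $s\in C_i(u')$ and $a\in A$, let $g$ be the right-hand side of \eqref{eq:chi} minus $\xi_i$. Start at $u'$ from a settled measure with class masses $y$ and mass $y_i$ at $s$. Let a mass $\eta\le y_i$ take action $a$, act optimally until it enters a class, and then use staying actions. All other agents use staying actions. After $t$ steps the class masses are $y+\eta\Delta$, where $\|\Delta\|\le2$. The entrance time has mean at most $K$ by \eqref{eq:flux}, so $\E[\xi\cdot\Delta]\ge g-K/t$. Lemma~\ref{lem:basic}\,(ii), Lemma~\ref{lem:reduce} and \eqref{eq:below} now give
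\[
g\le K/t+2M\eta+K\lambda t/\eta .
\]
With $t=\lceil3K/\kappa\rceil$ and $\eta=\kappa/(6M)$, the condition $\lambda\le\kappa^4/K_0$ yields $g\le\kappa$.

\smallskip\noindent\emph{Step 3: we show that $D:=V'(x)-V(y)\le K\kappa$.}
Run a greedy plan for $\beta'$ from $\mu$ under $\PP$. Staying actions preserve $\chi+2\kappa\psi$. By \eqref{eq:chi} and Lemma~\ref{lem:classes}\,(iii), all other actions lower its expectation by at least $\kappa$. As this function is nonnegative and $\mu$ is settled,
\[
\E\big[(\xi+2\kappa\bar\psi)\cdot(x_t-x)\big]\le-\kappa\,\E F_t .
\]
By \eqref{eq:above}, Lemma~\ref{lem:reduce} and \eqref{eq:flux}, for $t\ge1$,
\[
\E w'(\mu_t)\le V'(x)-\E[\kappa F_t-Lf_{t-1}]+K\lambda'.
\]
Insert this into Lemma~\ref{lem:basic}\,(i), and use $w'(\mu)\ge V'(x)$. Bound the rewards by \eqref{eq:stay} and \eqref{eq:reward}; the latter remains valid with weights $(\beta')^j$, by summation by parts. We obtain
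\[
(\beta')^t\,\E[\kappa F_t-Lf_{t-1}]\le\lambda'\Big(K+t\mathbf 1_{\{t>T\}}+\sum_{j<t}(\beta')^j\big(L\,\E F_{j+1}-D\big)\Big).
\]
Put $\rho:=\kappa/(4L)$, $\sigma:=\beta'(1-\rho)$ and $\bar F:=\E\sum_j\sigma^jf_j$. Multiply by $\rho(1-\rho)^{t-1}$ and sum over $t\ge1$. The term $t\mathbf1_{\{t>T\}}\le t^2/T$ has average at most $2/(\rho^2T)\le K$. Therefore
\[
\rho\beta'\Big(\frac\kappa{1-\sigma}-L\Big)\bar F\le\lambda'\Big(K+\frac{L\bar F-D}{1-\sigma}\Big).
\]
We may assume $\lambda'\le\rho^2$, so that $1-\sigma\le2\rho$ and $\beta'\ge1/2$. After multiplication by $1-\sigma$, the left-hand side is at least $\rho\kappa\bar F/4=L\rho^2\bar F\ge\lambda'L\bar F$. Hence $D\le2K\rho$.

\smallskip\noindent\emph{Step 4: arbitrary initial laws.}
Step 3 gives $\max\Theta\le K\kappa$. Evaluating $\Theta$ at $(\tilde x,\tilde x+\kappa\mathbf1)$ shows that $V'(\tilde x)\le V(\tilde x)+K\kappa$ whenever $\|\tilde x\|\le1$. From any $\mu\in\cP(S)$, run a greedy plan for $\beta'$ under the law that Lemma~\ref{lem:basic}\,(ii) provides for $w$. By \eqref{eq:flux}, some $t\le1/\kappa$ has $\E z_t\le K\kappa$. Lemma~\ref{lem:reduce} then gives
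\[
w'(\mu)-w(\mu)\le(\lambda+\lambda')t+\E[w'(\mu_t)-w(\mu_t)]\le K\kappa.\qedhere
\]
\end{proof}

By Proposition~\ref{pro:compare}, $(w_\beta)$ is uniformly Cauchy as $\beta\uparrow1$. Letting $\beta\uparrow1$ with $\kappa=\sqrt{K_0\lambda'}$ gives the upper bound of Theorem~\ref{thm:rate}. Letting $\beta'\uparrow1$ with $\kappa=(K_0/\log(1/\lambda))^{1/|S|}$, or with $\kappa=(K_0\lambda)^{1/4}$ if $m=0$, gives the lower bounds. When these values of $\kappa$ exceed $1/K_0$, the bounds follow from $0\le w_\beta\le1$.\qed

\subsection{Proof of Corollary \ref{cor:comp}}
Necessity was proved in Section~\ref{sec:uncomp}. For sufficiency, the construction in Lemma~\ref{lem:classes} is effective, and so are all subsequent constants. Theorem~\ref{thm:rate} therefore supplies a rational $\beta$ for which $w_\beta$ is as close to $w_1$ as required. The $n$-th iterate of \eqref{eq:BI} from zero is within $\beta^n$ of $w_\beta$. It is semialgebraic with algebraic coefficients, and hence computable.\qed

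\subsection{Proof of Theorem \ref{thm:uniform}}
Fix a small $\kappa>0$ and put
\[
\lambda:=\kappa^4,\qquad T:=\lceil\kappa^{-3}\rceil,\qquad R:=\lceil\kappa^{-2}\rceil,\qquad T_0:=T-R.
\]
Then $\kappa\le\lambda T\le2\kappa$, $R\le2\kappa T$ and $1/R\le\kappa\lambda T$. Write $w,V$ for $w_\beta,V_\beta$. We may discard agents from the analysis: they act arbitrarily, and by monotonicity they can only increase the reward. All estimates below hold for every $\PP\in\cQ$.

\smallskip\noindent\emph{Step 1: a staggered plan.}
Take a greedy plan from $\mu$, where $\|\mu\|\le1$. Divide the population into $R$ equal parts, indexed by $n\in\{T_0+1,\dots,T\}$. Part $n$ uses the kernels of this plan before time $n$. At time $n$ its agents outside the classes are discarded, and the others switch to staying actions. At time $T$ the population is settled, with class masses $\bar x:=R^{-1}\sum_nx_n$.

By Lemma~\ref{lem:basic}\,(i),
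\[
\E\Big[w(\mu_n)-w(\mu)+\lambda\sum_{t<n}\beta^{t-n}\big(r_t-w(\mu)\big)\Big]\ge0 .
\]
Replacing $\beta^{t-n}$ by $1$ and dropping the terms with $t\ge T_0$ costs at most $K\kappa\lambda T$. Now use Lemma~\ref{lem:reduce}, average over $n$, and note that $R^{-1}\sum_n\E z_n\le K/R$. By concavity of $V$,
\begin{equation}\label{eq:stagger}
\E\Big[V(\bar x)-w(\mu)+\lambda\sum_{t<T_0}\big(r_t-w(\mu)\big)\Big]\ge-K\kappa\lambda T .
\end{equation}
In particular, $\E V(\bar x)\ge w(\mu)-K\kappa$.

\smallskip\noindent\emph{Step 2: one round.}
Let $\mu$ be settled, with class masses $x$, and let $0<\theta\le\kappa$. For $T$ steps, let a fraction $\theta$ follow the staggered plan and the rest follow the staying version of the greedy plan. The population ends settled, with class masses $x^+=(1-\theta)x+\theta\bar x$. By \eqref{eq:stay}, its average reward $Z$ satisfies
\[
TZ\ge\sum_{t<T_0}r_t-\kappa T-LTF_{T_0}.
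\]
Define $G(x):=V(x)-L\lambda T\,\bar\psi\cdot x-K_1\kappa$. Concavity and \eqref{eq:flux} give
\[
\E G(x^+)-G(x)\ge\theta\,\E\big[V(\bar x)-V(x)+L\lambda TF_{T_0}\big].
\]
Combine these estimates with \eqref{eq:stagger} and $w(\mu)\ge V(x)$. The terms in $F_{T_0}$ cancel, and a sufficiently large $K_1$ absorbs the remaining errors. Thus, for every $0<\sigma\le\kappa^2$, the round with $\theta=\sigma/(\lambda T)$ satisfies
\begin{equation}\label{eq:round}
\E\big[G(x^+)-G(x)+\sigma\big(Z-G(x)\big)\big]\ge0 .
\end{equation}
Moreover, $|G-V|\le K\kappa$, and $|G|\le1$ if $\kappa$ is small.

\smallskip\noindent\emph{Step 3: the counter.}
Begin with one staggered plan, and then play rounds $j=0,1,\dots$. Let $G_j$ be the value of $G$ at the start of round $j$, and $Z_j$ the average reward in that round. Put
\[
M:=3+18/\kappa,\qquad D_j:=Z_j-G_j+\kappa,\qquad c_0:=M,\qquad c_{j+1}:=\max\{M,c_j+D_j\},
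\]
and use $\sigma=c_j^{-2}$ in round $j$. Since $|D_j|\le3$,
\[
\frac1{c_j}-\frac1{c_{j+1}}\ge\frac{D_j}{c_j^2}-\frac{D_j^2}{c_j^2(c_j+D_j)}\ge\frac{D_j-\kappa/2}{c_j^2}.
\]
By \eqref{eq:round}, the process $G_j-1/c_j\in[-2,1]$ has conditional drift at least $\kappa/(2c_j^2)$. Hence $\E G_j\ge\E G_0-\kappa$, and the expected number of $j$ with $c_j=M$ is at most $6M^2/\kappa$. Summing $D_j\ge c_{j+1}-c_j-3\cdot\mathbf 1_{\{c_{j+1}=M\}}$ yields
\[
\E\sum_{j<n}Z_j\ge n(\E G_0-2\kappa)-18M^2/\kappa .
\]
By Step 1, $\E G_0\ge w_\beta(\mu)-K\kappa$. Since $w_\beta\to w_1$ as $\kappa\downarrow0$, a small $\kappa$ gives the asserted bound. The initial phase and an incomplete last round affect only $K_\varepsilon$.

Finally, for any discount factor,
\[
\lambda\sum_{t\ge0}\beta^tr_t=\lambda^2\sum_{n\ge1}\beta^{n-1}\sum_{t<n}r_t.
\]
A bound with slope $v$ and constant $K_\varepsilon$ therefore guarantees a normalized discounted payoff of at least $v-\lambda K_\varepsilon$. Together with $w_\beta\to w_1$, this proves the two remaining assertions.\qed

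\end{document}
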